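# Limits of qualitative robustness for location functionals built from finitely many V-functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article bounds the index of qualitative robustness, introduced by Krätschmer, Schied and Zähle, for translation equivariant location functionals on $\mathbb R^d$ that are Borel functions of finitely many V-functionals. If the degrees of the V-functionals add up to $D$ and the plug-in estimator is consistent, then the index is at most $D/d$ at every distribution. In particular, no such estimator is robust in Hampel's sense. The mean attains the bound. For every $D\ge d$, a construction based on Peano's curve shows that the bound is sharp up to an additive constant at any prescribed distribution with finite mean. We also prove that a location functional on all distributions with finite $\lambda$-th moment can be built from finitely many V-functionals of degree at most $m$, each defined on that whole class, if and only if $\lambda\ge 1/m$. One ingredient is a dimension-free bound for the volume of a polynomial image of a symmetric convex body.

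*Key words:* index of qualitative robustness, Hampel's theorem, $\psi$-weak topology, V-functionals, translation equivariance, Chow form, Peano curve

## 1 Introduction

Consider a statistical functional $T$ on a class $\mathcal M$ of probability measures on $\mathbb R^d$, and its plug-in estimator $T(\hat m_n)$, where $\hat m_n$ is the empirical distribution of $n$ i.i.d. observations. Qualitative robustness in the sense of Hampel [10] asks that the law of this estimator depend continuously on the law of the data, uniformly for large $n$ and w.r.t. the weak topology. Krätschmer, Schied and Zähle [11] turned this property into a scale. They measure perturbations of the model by

$$
d_{\psi_\lambda}(\mu,\nu):=d_{\rm Proh}(\mu,\nu)+\Big|\int\psi_\lambda\,d\mu-\int\psi_\lambda\,d\nu\Big|,\qquad \psi_\lambda(x):=(1+|x|)^\lambda, \tag{1}
$$

and define the *index of qualitative robustness* as the reciprocal of the infimum of those $\lambda\ge0$ for which robustness holds. The variance has index $1/2$, the mean has index $1$, and the median, where it is unique, has index $\infty$.

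The main examples in [11] are L- and V-functionals. The median shows that L-functionals reach the top of the scale. The purpose of this article is to find out how high one can get with V-functionals. We admit every functional of the form

$$
T(\mu)=H\big(V_1(\mu),\dots,V_k(\mu)\big),\qquad V_j(\mu)=\int g_j\,d\mu^{\otimes m_j}, \tag{2}
$$

with Borel functions $g_j$ and $H$. The estimator thus computes finitely many predetermined averages over tuples of observations, and may then process them in any way. We require that $T$ be a location functional, i.e., that shifting the distribution by $t\in\mathbb R^d$ shift $T$ by $t$. The domain $\mathcal M$ is always convex, translation invariant, and contains the Dirac measures.

There are two answers. At a single distribution, what matters is the *sum* $D=m_1+\dots+m_k$ of the degrees. If the estimator is consistent, its index is at most $D/d$ (Corollary 2.5). At any prescribed distribution with finite mean, and for any $D\ge d$, an index of at least $D/d-5$ can be achieved (Corollary 4.3).

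If instead formula (2) has to be defined for all distributions with finite $\lambda$-th moment, then what matters is the *largest* degree $m$. A location functional of this kind exists if and only if $\lambda\ge1/m$, no matter how large $k$ is allowed to be (Theorem 2.7 and Example 4.1).

Hampel-type theorems for the metrics (1) were developed in [11,12,13], and robustness of V-statistics was studied in [11,22]. The closest earlier bound that we know of is in [12]: law-invariant convex risk measures have index at most $1$. That bound rests on convexity, which we do not assume. That quantiles are not V-functionals follows from the theory of unbiased estimation [3]. The number of *expectations* needed to determine a functional is studied in [7], and limitations of power moments for quantiles and related decisions are shown in [5,15]. Those summaries are linear in $\mu$. We are not aware of an earlier bound on the index for the class (2).

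The results also bear on the discussion of risk measures in [11], since a law-invariant cash-additive risk measure is a location functional up to sign. A consistently estimated risk measure of the form (2), convex or not, cannot match the robustness of Value at Risk. Indeed, Theorem 2.4 shows that no functional of the form (2) stays within a bounded distance of a fixed quantile.

Section 2 states the bounds. Their proofs involve polynomials in a growing number of mixture weights, so we need estimates that do not deteriorate with the number of variables. These are given in Section 3. Section 4 contains the constructions.

## 2 V-composite functionals and two bounds

Let $\tau_t\mu$ be the image of $\mu$ under $x\mapsto x+t$. Throughout, $\mathcal M$ is a convex set of Borel probability measures on $\mathbb R^d$ that is invariant under all $\tau_t$ and contains the Dirac measures. For $\lambda\ge0$, let $\mathcal M_1^{\psi_\lambda}(\mathbb R^d)$ be the set of all probability measures that integrate $\psi_\lambda$, and put $\mathcal M^\lambda:=\mathcal M\cap\mathcal M_1^{\psi_\lambda}(\mathbb R^d)$.

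**Definition 2.1 (V-composite functional)** *A functional $T:\mathcal M\to\mathbb R^d$ is called* V-composite *with degrees $m_1,\dots,m_k\ge1$ if (2) holds on $\mathcal M$, where $H:\mathbb R^k\to\mathbb R^d$ and $g_j:(\mathbb R^d)^{m_j}\to\mathbb R$ are Borel and $\int|g_j|\,d\mu^{\otimes m_j}<\infty$ for all $\mu\in\mathcal M$. The* total degree *of this representation is $D:=\sum_jm_j$. We call $T$ a* location functional *if $T(\tau_t\mu)=T(\mu)+t$ for all $t$ and $\mu$.*

We use the pointwise version of the index from [11, Remark 3.8].

**Definition 2.2 (Index at a distribution)** *We say that $T$ is* $\psi_\lambda$-robust *at $\mu$ if $\mu\in\mathcal M^\lambda$ and, given $\varepsilon>0$, one can find $\delta>0$ and $n_0$ such that*

$$
d_{\rm Proh}\big(\mathrm{law}\{T(\hat m_n)\,|\,\mu\},\ \mathrm{law}\{T(\hat m_n)\,|\,\nu\}\big)\le\varepsilon
$$

*whenever $n\ge n_0$, $\nu\in\mathcal M^\lambda$ and $d_{\psi_\lambda}(\mu,\nu)\le\delta$. We put*

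$$
\mathrm{iqr}_\mu(T):=\big(\inf\{\lambda\ge0:\ T\text{ is }\psi_\lambda\text{-robust at }\mu\}\big)^{-1}.
$$

The case $\lambda=0$ is Hampel's notion. We call $T$ *weakly consistent* if $T(\hat m_n)\to T(\nu)$ in probability under every $\nu\in\mathcal M$. The following lemma is known; cf. [11, Theorem 2.6] and [12, Section 3.1].

**Lemma 2.3** *If the restriction of $T$ to $\mathcal M^\lambda$ is $d_{\psi_\lambda}$-continuous at $\mu$, then $T$ is $\psi_\lambda$-robust and consistent at $\mu$. Conversely, if $T$ is weakly consistent and $\psi_\lambda$-robust at $\mu$, then this restriction is continuous at $\mu$.*

**Proof** Let $d_{\psi_\lambda}(\nu_j,\mu)\to0$ and $n_j\to\infty$. Then $\psi_\lambda$ is uniformly integrable w.r.t. the $\nu_j$. Truncation and Chebyshev's inequality give $\int f\,d\hat m_{n_j}\to\int f\,d\mu$ in probability under $\nu_j$, for $f=\psi_\lambda$ and for every bounded continuous $f$. Hence $d_{\psi_\lambda}(\hat m_{n_j},\mu)\to0$, and so $T(\hat m_{n_j})\to T(\mu)$, in probability. This includes the case $\nu_j=\mu$ and yields the first assertion. The second is [11, Theorem 2.6]. □

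Our first theorem needs much less than continuity or exact equivariance. For $\mu\in\mathcal M^\lambda$ and $0<\delta\le1$, let

$$
U_\delta:=\Big\{(1-\varepsilon)\mu+\varepsilon\alpha:\ \alpha\in\mathcal M^\lambda,\ \varepsilon\ge0,\ \varepsilon\int\psi_\lambda\,d\alpha\le\delta\Big\}.
$$

Every $d_{\psi_\lambda}$-neighborhood of $\mu$ contains such a set. For $\lambda=0$ it is the usual gross-error neighborhood in $\mathcal M$.

**Theorem 2.4 (Total degree bound)** *Let $T:\mathcal M\to\mathbb R^d$ be V-composite of total degree $D$. Let $\lambda\ge0$ and $\mu\in\mathcal M^\lambda$, and suppose that there are $\delta\in(0,1]$ and $K<\infty$ such that*

$$
|T(\tau_t\nu)-t|\le K\qquad\text{for all }t\in\mathbb R^d,\ \nu\in U_\delta. \tag{3}
$$

*Then $\lambda\ge d/D$.*

The proof is given in Section A.1. For a location functional, (3) just says that $T$ is bounded on $U_\delta$. Together with Lemma 2.3 we obtain:

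**Corollary 2.5** *Let $T$ be a V-composite location functional of total degree $D$, and let $\mu\in\mathcal M$. Then $T$ is unbounded on every gross-error neighborhood of $\mu$. If $T$ is weakly consistent, then*

$$
\mathrm{iqr}_\mu(T)\le D/d .
$$

The mean has $D=d$ and attains this bound.

**Remark 2.6** In [11,12] the perturbed law $\nu$ is restricted to smaller classes. This does not circumvent the bound.

Robustness on all uniformly $\psi_\lambda$-integrating subsets, as in [12], is equivalent to Definition 2.2. Indeed, a failure of robustness is witnessed by a $d_{\psi_\lambda}$-convergent sequence, and such a sequence is uniformly $\psi_\lambda$-integrating.

Next, let $T$ in Corollary 2.5 be weakly consistent and robust at $\mu$ w.r.t. $d_{\psi_\lambda}$ on a moment class $\{\nu\in\mathcal M:\int\psi_{\lambda p}\,d\nu\le\kappa\}$ as in [11], where $p>1$ and $\kappa>\int\psi_{\lambda p}\,d\mu$. By [11, Theorem 2.6], $T$ is bounded on a $d_{\psi_{\lambda p}}$-neighborhood of $\mu$. Hence $\lambda p\ge d/D$. ◇

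**Theorem 2.7 (Maximal degree bound)** *If there is a V-composite location functional on $\mathcal M=\mathcal M_1^{\psi_\lambda}(\mathbb R^d)$ whose degrees are all at most $m$, then $\lambda\ge1/m$.*

Neither continuity nor consistency is assumed here. The proof is given in Section A.2.

## 3 Dimension-free estimates for polynomial maps

### 3.1 Known results

Besides the area formula and Crofton's formula, we use the following facts.

**(K1)** *Bézout's inequality* [8, Chapter 8]. The irreducible components of the zero set in $\mathbb C^L$ of $r$ polynomials of degree at most $m$ have dimension at least $L-r$. Their degrees add up to at most $m^r$.

**(K2)** *Chow forms* [9, Chapter 3]. An irreducible variety $X\subset\mathbb P^L(\mathbb C)$ of dimension $q$ has a Chow form $\Phi(u_0,\dots,u_q)$. This is a nonzero polynomial in the coefficients of $q+1$ linear forms $u_i$ on $\mathbb C^{L+1}$. It is homogeneous of degree $\deg X$ in each $u_i$, is symmetric up to sign, and vanishes exactly when the $u_i$ have a common zero on $X$. Consequently, for fixed $u_1,\dots,u_q$, it is a constant (possibly zero) times a product of factors $u_0(p)$, where each $p$ represents a point of $X\cap\{u_1=\dots=u_q=0\}$.

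**(K3)** *Uniform sampling.* A semialgebraic family of subsets of $\mathbb R^r$ has finite VC dimension [19, Chapter 5]. By [20], there is therefore an $L$, depending only on the family, with the following property. For every probability measure $P$, any set of full measure contains points $y_1,\dots,y_L$ such that each member of the family containing all of them has $P$-measure at least $1/2$.

**(K4)** *Components of semialgebraic sets* [21, Chapter 4]. A semialgebraic subset of a Euclidean unit ball has at most $C$ connected components. Any two points of a component can be joined within it by a piecewise smooth path of length at most $C$. Here $C$ depends only on the dimension and on the number and degrees of the defining polynomials.

**(K5)** *Big polynomial rings* [6, Theorem 1.2]. Let $\mathcal P$ be a commutative graded algebra with $\mathcal P_0=\mathbb R$, and let $\mathcal P_+$ be its ideal of positive degree elements. Suppose that no nonzero homogeneous element of $\mathcal P_+$ is annihilated by all derivations of negative degree. Then homogeneous elements of $\mathcal P_+$ that are linearly independent modulo $\mathcal P_+^2$ are algebraically independent.

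**(K6)** *Rosenlicht's theorem* [17, §§2–3]. For an algebraic action of a unipotent group on $\mathbb C^r$, every rational invariant is a quotient of polynomial invariants. The transcendence degree of the field of invariants equals the codimension of a generic orbit.

### 3.2 A common slice through many fibers

Let $\mathbb B$ be the closed unit ball of $\mathbb C^r$, and let $e_1,\dots,e_L$ be the standard basis of $\mathbb C^L$. The point of the next lemma is that the dimension $r$ of the slice does not depend on $L$.

**Lemma 3.1 (Common slice)** *For $L>r\ge1$ and $m\ge1$ there is $\rho=\rho(L,r,m)$ with the following property. For any polynomial maps $F_1,\dots,F_L:\mathbb C^L\to\mathbb C^r$ of degree at most $m$, there are an affine map $A:\mathbb C^r\to\mathbb C^L$ with $\sup_{\mathbb B}|A|\le\rho$ and points $z_1,\dots,z_L\in\mathbb B$ such that*

$$
F_j(Az_j)=F_j(e_j),\qquad j=1,\dots,L.
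$$

**Proof** Suppose not, and choose a tuple $(F_1^n,\dots,F_L^n)$ for which $\rho=n$ fails. Put $q:=L-r$. By (K1), after cutting with hyperplanes if necessary, the fiber of $F_j^n$ through $e_j$ contains an irreducible variety through $e_j$ of dimension $q$ and degree at most $m^r$. Let $X_j^n$ be its projective closure, and let $\Phi_j^n$ be the Chow form, normalized to have a coefficient vector of length one.

Along a subsequence the degrees are constant and $\Phi_j^n\to\Phi_j\neq0$ for each $j$. The limit is symmetric up to sign, and it vanishes whenever all $u_i$ vanish at $(1,e_j)$.

Let $u_{i0}$ be the coefficient of the homogenizing coordinate in $u_i$. Then $\Phi_j$ depends on $u_{00}$. Otherwise, by symmetry, it would depend on none of the $u_{i0}$. Since these can always be adjusted so that $u_i(1,e_j)=0$, we would get $\Phi_j=0$.

We can thus fix generic $u_1,\dots,u_q$ such that they define an affine $r$-plane $\Lambda\subset\mathbb C^L$ and every $\Phi_j(\,\cdot\,,u_1,\dots,u_q)$ depends on $u_{00}$. By (K2), for large $n$,

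$$
\Phi_j^n(u_0,u_1,\dots,u_q)=c_j^n\prod_l u_0(p_{jl}^n),
$$

where the $p_{jl}^n$ are unit vectors representing points of $X_j^n\cap\{u_1=\dots=u_q=0\}$. Along a further subsequence these vectors converge, and then so do the $c_j^n$.

The limit depends on $u_{00}$, so for each $j$ one of the limit vectors has a nonzero homogenizing coordinate. Hence, for large $n$ in the subsequence, all $X_j^n$ meet a fixed ball in $\Lambda$. An affine parametrization of this ball by $\mathbb B$ gives a contradiction. □

### 3.3 The volume of a polynomial image

Quantitative Sard theorems bound the size of polynomial images in terms of derivatives [21]. The explicit estimate in [14, Theorem G], which also covers almost critical values of lower rank, has a constant exponential in the number of variables. We need a bound for the volume in which this number does not appear.

**Theorem 3.2 (Volume bound)** *Let $B$ be a compact, convex, symmetric subset of a finite-dimensional real vector space. Let $V$ be a polynomial map of degree at most $m$ from this space to $\mathbb R^r$, and put*

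$$
J:=\max_{h_0,\dots,h_r\in B}\big|\det\big(V'(h_0)h_1,\dots,V'(h_0)h_r\big)\big|.
$$

*Then $\operatorname{vol}V(B)\le CJ$, where $C$ depends only on $r$ and $m$.*

**Proof** Assume $\operatorname{vol}V(B)>0$. The sets $F(\mathbb B)\cap\mathbb R^r$, where $F:\mathbb C^r\to\mathbb C^r$ is polynomial of degree at most $m$, form a semialgebraic family. Apply (K3) to the uniform distribution on $V(B)$. This gives $L=L(r,m)$, which we may take larger than $r$, and points $y_j=V(x_j)$ with $x_j\in B$.

Extend $G(w):=V(\sum_jw_jx_j)$ to $\mathbb C^L$. The $r\times r$ minors of $G'$ are bounded by $J$ on the real $\ell^1$-ball. By equivalence of norms on spaces of polynomials, they are bounded by $CJ$ on the complex ball of radius $\rho(L,r,m)$.

Apply Lemma 3.1 with all $F_j=G$, and put $F:=G\circ A$. The Cauchy–Binet formula gives $|\det F'|\le CJ$ on $\mathbb B$. The set $S:=F(\mathbb B)\cap\mathbb R^r$ contains all $y_j$, so $\operatorname{vol}V(B)\le2\operatorname{vol}S$.

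The critical values of $F$ lie in a proper algebraic subset of $\mathbb C^r$, and hence meet $\mathbb R^r$ in a null set. The rest of $S$ lies in $F(X\cap\mathbb B)$, where

$$
X:=\{z:\ \operatorname{Im}F(z)=0,\ \det F'(z)\ne0\}
$$

is a real $r$-dimensional submanifold of $\mathbb R^{2r}$. Almost every real affine $r$-plane meets $X$ transversally, and then in at most $m^r$ points by (K1). By Crofton's formula, $X\cap\mathbb B$ has $r$-dimensional measure at most $C$.

If $v_1,\dots,v_r$ is a real orthonormal basis of a tangent space of $X$, the Jacobian of $F|_X$ at that point is

$$
|\det F'|\cdot|\det\nolimits_{\mathbb C}(v_1,\dots,v_r)|\le CJ
$$

by Hadamard's inequality. The area formula now gives $\operatorname{vol}S\le CJ$. □

## 4 Examples for V-composite location functionals

We use repeatedly that a V-functional with a continuous kernel satisfying $|g|\le C\psi_\lambda^{\otimes m}$ is $d_{\psi_\lambda}$-continuous. Indeed, $d_{\psi_\lambda}(\nu_n,\nu)\to0$ implies weak convergence of the finite measures $\psi_\lambda\,d\nu_n$ [11, Lemma 3.4], and hence of their $m$-fold products.

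### 4.1 A ratio of V-functionals

**Example 4.1** For $x_1,\dots,x_m\in\mathbb R^d$ with average $\bar x$, put $w:=\exp(-\sum_i|x_i-\bar x|^2)$, and let

$$
T_m(\mu):=\frac{\int\bar x\,w\,d\mu^{\otimes m}}{\int w\,d\mu^{\otimes m}}.
$$

For $m=1$ this is the mean. Weighting pairs by their proximity is a known device in the estimation of scatter [4].

The denominator is positive, and $T_m$ is translation equivariant. For each $i$ we have $|\bar x|w\le|x_i|+|x_i-\bar x|w\le1+|x_i|$. Taking the geometric mean over $i$ gives

$$
|\bar x|\,w\le\prod_{i=1}^m\psi_{1/m}(x_i).
$$

Thus $T_m$ is a V-composite location functional on $\mathcal M_1^{\psi_{1/m}}(\mathbb R^d)$ with all degrees equal to $m$. It is $d_{\psi_{1/m}}$-continuous, hence weakly consistent and $\psi_{1/m}$-robust everywhere. So Theorem 2.7 is sharp for all $m$ and $d$. ◇

### 4.2 Peano functionals

The next construction uses only expectations and one V-functional of degree two. The underlying idea, that more coordinates allow a smaller Hölder exponent, is familiar from Assouad's embedding theorem [2].

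**Proposition 4.2** *Let $k\ge1$ and $\mu\in\mathcal M:=\mathcal M_1^{\psi_1}(\mathbb R^d)$.*

(i) *There is a V-composite functional of total degree $dk$ that satisfies (3) with $\lambda=1/k$.*

(ii) *There is a weakly consistent V-composite location functional of total degree $d(k+3)+2$ that is $\psi_{1/k}$-robust at $\mu$.*

Part (i) shows that equality occurs in Theorem 2.4 whenever $d$ divides $D$.

**Proof** Put $\lambda:=1/k$. We first recall the lattice version of Peano's curve [16]. Write an integer $n\ge0$ as $\sum_in_i3^i$ with $n_i\in\{0,1,2\}$. Let $\tilde n_i:=n_i$ if the sum of the $n_{i'}$ with $i'>i$ and $i'\not\equiv i\pmod k$ is even, and $\tilde n_i:=2-n_i$ otherwise. Define

$$
c(n):=\Big(\sum_{l\ge0}\tilde n_{lk+j}\,3^l\Big)_{j=0,\dots,k-1}\in\mathbb Z^k .
$$

The digits can be recovered from the top down, so $c$ is injective.

Let $p$ be the lowest position with $n_p\ne2$. Passing from $n$ to $n+1$ leaves $\tilde n_i$ unchanged if $i>p$ or $i\not\equiv p\pmod k$. The remaining digits are either all reflected or all unreflected, so their coordinate changes by $\pm1$. Thus $|c(n+1)-c(n)|=1$. Moreover, each block $[q3^{kl},(q+1)3^{kl})$ is mapped into a cube of side $3^l$.

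Extend $c$ to $\mathbb Z$ by $c(-1-n):=-(1,0,\dots,0)-c(n)$, and let $f:\mathbb R\to\mathbb R^k$ be its piecewise linear interpolation. Then $f$ is $1$-Lipschitz, and for some $C_0$

$$
|f(x)-f(y)|\le C_0|x-y|^\lambda\ \text{ for all }x,y,\qquad |f(x)-f(y)|\ge1\ \text{ if }|x-y|\ge2. \tag{4}
$$

The last inequality holds because disjoint edges of $\mathbb Z^k$ have distance at least one. Fix $\eta>0$ with $(C_0+\pi)\eta<1/4$. For $j=1,\dots,d$ put

$$
F_j(\nu):=\int f(x_j)\,d\nu,\qquad E_j(\nu):=\int e^{\mathrm ix_j}\,d\nu,\qquad I(\nu):=\iint|x-y|^\lambda\,\nu(dx)\nu(dy).
$$

Both assertions are invariant under a change of scale. We may therefore assume that $\int|x|^\lambda d\mu<\eta/4$, and hence $I(\mu)<\eta/2$.

(i) Let the $j$-th coordinate of $T(\nu)$ be the smallest integer $n$ that minimizes $|c(n)-F_j(\nu)|$. For $\nu\in U_{\eta/2}$, (4) gives $|F_j(\tau_t\nu)-f(t_j)|<1/4$. Some $c(n)$ lies within $1/2$ of $f(t_j)$. So the minimizer for $\tau_t\nu$ satisfies $|c(n)-f(t_j)|<1$, and then $|n-t_j|<2$ by (4).

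(ii) Suppose $I(\nu)\le\eta$, and choose $a\in\mathbb R^d$ with $\int|x-a|^\lambda d\nu\le\eta$. Then

$$
|F_j(\nu)-f(a_j)|\le C_0\eta,\qquad|E_j(\nu)-e^{\mathrm ia_j}|\le2\eta.
$$

Hence $E_j(\nu)$ has an argument $\theta_j(\nu)$ within $\pi\eta$ of $a_j$, and $|f(\theta_j(\nu))-F_j(\nu)|<1/2$. By (4), no other argument satisfies this inequality. Therefore $\theta_j$ is a function of $(E_j,F_j)$, and it is continuous on the open set where such an argument exists.

Replacing $a$ by $a+t$ shows that $\theta(\tau_t\nu)=\theta(\nu)+t$. Let $\chi$ be continuous, equal to $1$ on $[0,\eta/2]$ and to $0$ on $[\eta,\infty)$, and set

$$
T(\nu):=\chi(I(\nu))\,\theta(\nu)+\big(1-\chi(I(\nu))\big)\int x\,\nu(dx).
$$

Since $I$ is translation invariant, $T$ is a location functional. It is V-composite of total degree $d(k+2+1)+2$. It is $d_{\psi_1}$-continuous, hence weakly consistent. On a $d_{\psi_\lambda}$-neighborhood of $\mu$ it equals $\theta$, which is $d_{\psi_\lambda}$-continuous there. Lemma 2.3 completes the proof. □

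**Corollary 4.3** *Let $D\ge d$ and $\mu\in\mathcal M_1^{\psi_1}(\mathbb R^d)$. Over all weakly consistent V-composite location functionals on $\mathcal M_1^{\psi_1}(\mathbb R^d)$ of total degree at most $D$,*

$$
\frac Dd-5\ \le\ \sup_T\,\mathrm{iqr}_\mu(T)\ \le\ \frac Dd .
$$

**Proof** The upper bound is Corollary 2.5. For $D\ge4d+2$, take $k=\lfloor(D-2)/d\rfloor-3$ in Proposition 4.2 (ii). For smaller $D$, take the mean. □

**Remark 4.4** We have not determined the exact supremum in Corollary 4.3. Also, Theorem 2.7 concerns the domain on which the V-functionals are defined. It leaves open whether, on a smaller domain, cancellations can give $T$ an index larger than $m$ at all distributions simultaneously. Finally, there is no analogue of the index bound for scale functionals: $(\iint|x-y|^\lambda d\mu\,d\mu)^{1/\lambda}$ has total degree two and index at least $1/\lambda$. ◇

## A Remaining proofs

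### A.1 Proof of Theorem 2.4

We show that about $R^d$ essentially disjoint sets must fit into a set only about $R^{\lambda D}$ times as large. Write $V:=(V_1,\dots,V_k)$, $\mu_t:=\tau_t\mu$ and $\Gamma:=(2K+1)\mathbb Z^d$. By (3),

$$
\text{the sets }V(\tau_tU_\delta),\ t\in\Gamma,\text{ are pairwise disjoint.} \tag{A.1}
$$

*Step 1: Independent coordinates.* For finite $\mathcal A\subset\mathcal M^\lambda$, the map $V$ extends to a polynomial map on the affine hull of $\mathcal A$. The mixed integrals are finite because $\mathcal M$ is convex.

The Zariski closure of $V(\operatorname{conv}\mathcal A)$ in $\mathbb C^k$ is irreducible and increases with $\mathcal A$. Choose $\mathcal A_0$ for which its dimension $r$ is maximal. This variety then contains $V(\mathcal M^\lambda)$, and $r\ge1$ by (A.1).

After reordering, the first $r$ coordinates are algebraically independent on the variety, and the projection onto them is generically finite. Put $\tilde V:=(V_1,\dots,V_r)$. There is thus $N<\infty$ such that almost every $y\in\mathbb R^r$ is the projection of at most $N$ points of $V(\mathcal M^\lambda)$. By (A.1),

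$$
\text{almost every }y\in\mathbb R^r\text{ lies in at most }N\text{ of the sets }\tilde V(\tau_tU_\delta),\ t\in\Gamma. \tag{A.2}
$$

*Step 2: Comparison of neighborhoods.* Let $R\ge1$, and let $n=n(R)$ be an integer to be chosen in Step 3. Let $\mathcal A$ consist of $\mathcal A_0$ and all $\mu_t$ with $t\in\Gamma$ and $|t|\le(n+1)R$. Below, $s$ and $t$ range over these lattice points. The constants $c,C>0$ do not depend on $R$, $n$ or $\mathcal A$. Put

$$
w_t(\alpha):=\int\psi_\lambda(x-t)\,\alpha(dx)\ge1,\qquad u_{t,\alpha}:=\frac{\alpha-\mu_t}{w_t(\alpha)},\qquad B_t:=\operatorname{conv}\{\pm u_{t,\alpha}:\alpha\in\mathcal A\},
$$

$$
J(t):=\max_{h_0,\dots,h_r\in B_t}\big|\det\big(\tilde V'(\mu_t+h_0)h_1,\dots,\tilde V'(\mu_t+h_0)h_r\big)\big|.
$$

Since $\mathcal A\supset\mathcal A_0$, the Jacobian criterion gives $0<J(t)<\infty$.

Let $a:=\int\psi_\lambda\,d\mu$. We have $w_s(\alpha)\le\psi_\lambda(s-t)w_t(\alpha)$, and

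$$
\mu_t-\mu_s=w_s(\mu_t)\,u_{s,\mu_t},\qquad u_{t,\alpha}=\frac{w_s(\alpha)u_{s,\alpha}-(\mu_t-\mu_s)}{w_t(\alpha)}.
$$

It follows that

$$
B_t\subset\beta B_s\quad\text{and}\quad\mu_t+B_t\subset\mu_s+\beta B_s\qquad\text{if }\beta\ge(1+2a)\psi_\lambda(s-t). \tag{A.3}
$$

The determinant defining $J(s)$ is linear in each of $h_1,\dots,h_r$, and is a polynomial of degree at most $D-r$ in $h_0$. By interpolation on lines through the origin, its maximum modulus over $\beta B_s$ is at most $C\beta^DJ(s)$ for $\beta\ge1$. Hence (A.3) and Theorem 3.2 give

$$
J(t)\le C(1+|s-t|)^{\lambda D}J(s),\qquad\operatorname{vol}\tilde V(\mu_s+\beta B_s)\le C\beta^DJ(s). \tag{A.4}
$$

*Step 3: A good center.* Choose $n$ such that $2^n>C(1+nR)^{\lambda D}$, with $C$ from (A.4). Then there is $s$ with $|s|\le nR$ and

$$
J(t)\ge J(s)/2\qquad\text{whenever }|t-s|\le R. \tag{A.5}
$$

Otherwise, $n$ steps of length at most $R$ would lead from $0$ to a point $s$ with $J(s)<2^{-n}J(0)$, contrary to (A.4).

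*Step 4: Each neighborhood has a large image.* We claim that $\tilde V\big(\tau_tU_\delta\cap(\mu_t+B_t)\big)$ contains a compact set $S_t$ with

$$
\operatorname{vol}S_t\ge cJ(t). \tag{A.6}
$$

Let $\Delta_t$ be the convex hull of $0$ and the $u_{t,\alpha}$. Then $\Delta_t\subset B_t\subset\Delta_t-\Delta_t$ and $\mu_t+\delta\Delta_t\subset\tau_tU_\delta$. Write maximizers in the definition of $J(t)$ as $h_i=v_{2i+1}-v_{2i+2}$ with $v_1,\dots,v_q\in\Delta_t$ and $q:=2r+2$. Put

$$
F(x):=\tilde V\Big(\mu_t+\sum_ix_iv_i\Big),\qquad x\in\mathbb R^q.
$$

By the Cauchy–Binet formula, some $r\times r$ minor of $F'$ has modulus at least $cJ(t)$ at $(1,-1,0,\dots,0)$. This minor is a polynomial of degree at most $D$ in $q$ variables. By equivalence of norms, its $L^1$-norm on $[0,\delta/q]^q$ is at least $cJ(t)$.

By Fubini's theorem, we can fix the $q-r$ variables that do not index the minor so that its $L^1$-norm in the other $r$ variables is still at least $cJ(t)$. The resulting map on $[0,\delta/q]^r$ takes each value at no more than $D^r$ regular points, by (K1). The area formula gives (A.6) for its image $S_t$.

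*Step 5: Packing.* Take $s$ from Step 3 and $\beta:=(1+2a)(1+R)^\lambda$. There are at least $cR^d$ lattice points $t$ with $|t-s|\le R$. By (A.2)–(A.6),

$$
cR^dJ(s)\le\sum_{|t-s|\le R}\operatorname{vol}S_t\le N\operatorname{vol}\tilde V(\mu_s+\beta B_s)\le C(1+R)^{\lambda D}J(s).
$$

Dividing by $J(s)$ and letting $R\to\infty$ gives $d\le\lambda D$. □

### A.2 Proof of Theorem 2.7

Suppose that $T$ exists and $\lambda<1/m$. Restricting to measures on the first coordinate axis, we may assume $d=1$. In Steps 1–4 we derive from $T$ an equivariant *rational* function of polynomials of degree at most $m$. Step 5 shows that no such function exists.

Each kernel $g$ of degree $l$ satisfies $|g|\le C\psi_\lambda^{\otimes l}$. Otherwise there are $x^n\in\mathbb R^l$ with $|g(x^n)|\ge2^{nl}\prod_i\psi_\lambda(x_i^n)$. The probability measure $\nu$ proportional to $\sum_{n,i}2^{-n}\delta_{x_i^n}/\psi_\lambda(x_i^n)$ then integrates $\psi_\lambda$, but $\int|g|\,d\nu^{\otimes l}=\infty$.

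*Step 1: Band-limited densities.* For $0<\varepsilon\le1$, let $W_\varepsilon$ be the Banach space of real $\sigma\in L^1(\psi_\lambda\,dx)$ whose Fourier transform is supported in $[-\varepsilon,\varepsilon]$. Translations act on it with $\|\tau_t\|\le\psi_\lambda(t)$.

Fix a real Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$, and let $\phi_\varepsilon(x):=\varepsilon\phi(\varepsilon x)$. For $\sigma\in W_\varepsilon$ we have $\sigma=\sigma*\phi_\varepsilon$, so

$$
\|\sigma'\|\le\|\phi_\varepsilon'\|\,\|\sigma\|\le C\varepsilon^{1-\lambda}\|\sigma\|.
$$

In particular, the group $(\tau_t)$ has a bounded generator on $W_\varepsilon$.

A suitable multiple $\kappa$ of the convolution of $(\sin(\varepsilon x/4)/x)^4$ with $(1+x^2)^{-2}$ lies in $W_\varepsilon$ and dominates $|\phi_\varepsilon|$. Thus $|\sigma|\le|\sigma|*\kappa\in W_\varepsilon$. Consequently, every finite-dimensional subspace of $W_\varepsilon$ is contained in one in which the nonnegative functions have nonempty interior.

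Let $\mathcal P(\varepsilon)$ be the graded algebra of continuous polynomials on $W_\varepsilon$. It contains the $V_j$ and the total mass $\int\sigma\,dx$. Directional derivatives show that it satisfies the hypothesis of (K5). Define a degree-preserving derivation by

$$
(\partial F)(\sigma):=\frac d{dt}F(\tau_t\sigma)\Big|_{t=0}.
$$

It commutes with restriction to smaller $\varepsilon$. On the homogeneous part of degree $n$, normed by the associated symmetric multilinear forms,

$$
\|\partial\|\le nC\varepsilon^{1-\lambda}. \tag{A.7}
$$

*Step 2: A normal form.* We claim that there are $\varepsilon>0$ and finitely many homogeneous $Q_j,Z_i\in\mathcal P(\varepsilon)$, with degrees between $1$ and $m$, such that:

(a) the total mass, $V_1,\dots,V_k$ and all $\partial Q_j$ are polynomials in the elements $Q_j$ and $\partial^aZ_i$, $a\ge0$;

(b) these elements are algebraically independent on $W_{\varepsilon'}$ for every $0<\varepsilon'\le\varepsilon$.

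We use a differential variant of the reduction to small subalgebras in [1,6]. Start with a list consisting of the total mass and the $V_j$, and treat the degrees $n=m,m-1,\dots,1$ in turn.

The $p$ listed elements of degree $n$ define an $\mathbb R[\partial]$-linear map from $\mathbb R[\partial]^p$ to $\mathcal P_+(\varepsilon)/\mathcal P_+(\varepsilon)^2$. Its kernel increases as $\varepsilon$ decreases. Since $\mathbb R[\partial]$ is Noetherian, we can shrink $\varepsilon$ so that the kernel is constant from then on.

The image is a finitely generated module over a principal ideal domain. It is therefore the direct sum of a free module and a torsion module, and the latter has finite dimension over $\mathbb R$. In the $\mathbb R[\partial]$-span of the $p$ elements, choose $Z_i$ representing a basis of the free part and $Q_j$ representing an $\mathbb R$-basis of the torsion part. Then the $Q_j$ and $\partial^aZ_i$ are linearly independent modulo $\mathcal P_+^2$, also for all smaller $\varepsilon$.

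Each of the $p$ elements, and each $\partial Q_j$, is a linear combination of these plus a finite sum of products of homogeneous elements of lower positive degree. Add the factors of these products to the list and pass to degree $n-1$. At the end, (a) follows by induction on the degree, and (b) follows from (K5).

Choose $a_0$ such that only derivatives of order $a\le a_0$ occur in (a). Let $Y=(Y_1,\dots,Y_r)$ list the $Q_j$ and the $\partial^aZ_i$ with $a\le a_0$, and put $\zeta_i:=\partial^{a_0+1}Z_i$. Then

$$
\partial Y=X(Y)+\sum_i\zeta_i\,b_i, \tag{A.8}
$$

where $X$ is a polynomial vector field on $\mathbb R^r$ and $b_i$ is the coordinate vector field belonging to $\partial^{a_0}Z_i$. Give the coordinate $y_l$ the weight $\deg Y_l$. As derivations, $X$ preserves weighted degree and the $b_i$ lower it.

*Step 3: Differentiating the equivariance.* By (a), there is a Borel function $G$ such that $T(\sigma/\int\sigma)=G(Y(\sigma))$ for all nonnegative $\sigma\ne0$ in $W_\varepsilon$.

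By (b) and the argument in Step 1 of Section A.1, the components of $(Y,\zeta)$ are algebraically independent on some finite-dimensional subspace. Enlarge it so that the nonnegative functions have nonempty interior. At some interior point $(Y,\zeta)$ is a submersion. It therefore has a smooth right inverse $\sigma(y,\xi)$ on an open box $O\times O'$, with values among the nonnegative nonzero functions.

Fix $\xi\in O'$, and put $\Psi_t(y):=Y(\tau_t\sigma(y,\xi))$ and $u:=e^{\mathrm iG}$. The map $\Psi$ is smooth in $(t,y)$ and $\Psi_0$ is the identity. Equivariance gives $u\circ\Psi_t=e^{\mathrm it}u$ on $O$.

Integrate this identity against a test function, change variables, and differentiate at $t=0$. By (A.8), we get $(X+\sum_i\xi_ib_i)u=\mathrm iu$ in the sense of distributions on $O$. Varying $\xi$ yields

$$
Xu=\mathrm iu,\qquad b_iu=0 .
$$

As in the accessibility theory of control systems [18], let $\mathfrak n$ be the Lie algebra generated by the fields $(\operatorname{ad}X)^ab_i$, $a\ge0$. If a field annihilates $u$, then so does its bracket with $X$. Hence $\mathfrak nu=0$.

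The elements of $\mathfrak n$ lower weighted degree. They thus act faithfully and nilpotently on the finite-dimensional space of polynomials of weighted degree at most $m$. So $\exp(\mathfrak n\otimes\mathbb C)$ is a unipotent algebraic group acting on $\mathbb C^r$.

*Step 4: A rational equivariant function.* Let $\mathcal R$ be the ring of complex polynomials in $y$ annihilated by $\mathfrak n$. It is graded, with finite-dimensional homogeneous parts. It is stable under $X$, since $[X,\mathfrak n]\subset\mathfrak n$. For $F\in\mathcal R$, (A.8) gives

$$
\partial(F\circ Y)=(XF)\circ Y.
$$

If $F\ne0$, then $F\circ Y$ is nonzero on every $W_{\varepsilon'}$ by (b). Letting $\varepsilon'\downarrow0$ in (A.7), and using $\lambda<1$, shows that zero is the only eigenvalue of $X$ on each homogeneous part of $\mathcal R$. Thus $X$ is nilpotent on each of them.

However, $X$ does not vanish on $\mathcal R$. Indeed, by (K6), at a generic point $y$ the common kernel of the differentials of the elements of $\mathcal R$ is spanned by the values at $y$ of the fields in $\mathfrak n$. If $X\mathcal R=0$, then on a nonempty open subset of $O$ the field $X$ would be a combination of these fields with smooth coefficients. This would give $Xu=0$ there, contrary to $Xu=\mathrm iu$ and $|u|=1$.

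Hence there are $P_0,P_1\in\mathcal R$ with $XP_1=P_0\neq0$ and $XP_0=0$. With $\Theta:=P_1/P_0$, integration along translations gives

$$
P_0(Y(\tau_t\sigma))=P_0(Y(\sigma)),\qquad\Theta(Y(\tau_t\sigma))=\Theta(Y(\sigma))+t \tag{A.9}
$$

for all $t$ and all $\sigma\in W_\varepsilon$, the second identity wherever the denominator is nonzero.

*Step 5: Too many almost critical values.* Fix $\sigma\in W_\varepsilon$ such that $P_0(y_0)\ne0$ for $y_0:=Y(\sigma)$. For an integer $L>r$ and $R\ge1$, define

$$
F_j(x):=Y\Big(\sum_{i=1}^Lx_i\,\tau_{(i-j)R}\,\sigma\Big),\qquad j=0,\dots,L,
$$

and extend these polynomial maps to $\mathbb C^L$. They have degree at most $m$. Since $\|\tau_t\|\le\psi_\lambda(t)$, their coefficients are bounded by $C_LR^{m\lambda}$, where $C_L$ denotes constants independent of $R$. For $j\ge1$ we have $F_j(e_j)=y_0$. By (A.9),

$$
P_0\circ F_0=P_0\circ F_j,\qquad\Theta\circ F_0=\Theta\circ F_j+jR
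$$

as identities of rational functions on $\mathbb C^L$.

Lemma 3.1 provides $A$ and $z_1,\dots,z_L\in\mathbb B$ with $F_j(Az_j)=y_0$. Put $\vartheta:=\Theta\circ F_0\circ A$. Then

$$
\vartheta(z_j)=\Theta(y_0)+jR,\qquad|\vartheta'(z_j)|=|\Theta'(y_0)\,F_j'(Az_j)\,A'|\le C_LR^{m\lambda}=:\eta .
$$

So all $z_j$ belong to the semialgebraic set

$$
S:=\{z\in\mathbb B:\ P_0(F_0(Az))\ne0,\ |\vartheta'(z)|\le\eta\}.
$$

The function $\vartheta$ is a quotient of polynomials in $r$ variables whose degrees are bounded independently of $L$ and $R$. Therefore (K4) applies to $S$ with a constant $C_1$ independent of $L$ and $R$.

Choose $L>\max\{r,C_1\}$. Then two of the $z_j$ lie in the same component of $S$, and can be joined in $S$ by a path of length at most $C_1$. Their $\vartheta$-values differ by at least $R$, so

$$
R\le C_1\eta=C_1C_LR^{m\lambda}.
$$

Since $m\lambda<1$, this fails for large $R$. □
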